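# Sample Average Approximation of Dynamic Stochastic Variational Inequalities on an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast the sample average approximation (SAA) of a dynamic stochastic variational inequality converges when the error is measured over all $t\ge0$. We assume that the scenario maps are uniformly Lipschitz and uniformly bounded at one point, and that their mean is $\mu$-strongly monotone and $L$-Lipschitz. The answer changes at $L^2=\mu^2+4\mu$. Below this threshold, the error with $N$ samples is $O_P(N^{-1/2})$ for time-invariant or time-periodic data. Above it, uniform convergence can fail for periodic data, while for time-invariant data the error is $O_P(N^{-\beta})$ with an explicit $\beta<1/2$. If $\mu\le1/2$, then $\beta=\mu/(\sqrt{1-2\mu+L^2}-1+\mu)$, and no larger exponent holds in general, even for linear maps on polyhedra. If $\mu>1/2$, the rate $N^{-1/2}$ can still fail, and we bound the best exponent from both sides. For gradient maps the corresponding threshold is $\sqrt L-\sqrt\mu=2$.

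**Key words.** Dynamic stochastic variational inequalities, sample average approximation, infinite horizon, strong monotonicity, projection dynamics.

**AMS subject classifications.** 90C33, 90C15, 34D10

## 1. Introduction

We study the dynamic stochastic variational inequality (DSVI) of Chen and Shen [5],

$$\dot x(t)=\gamma\Big\{\Pi_X\Big(x(t)-\mathbb E[\Phi(t,\xi,x(t),y(t,\xi))]\Big)-x(t)\Big\},\qquad x(0)=x_0,\tag{1.1}$$

$$0\in\Psi(t,\xi,x(t),y(t,\xi))+\mathcal N_{C_\xi}(y(t,\xi))\quad\text{for a.e. }\xi.\tag{1.2}$$

The sets $X\subseteq\mathbb R^n$ and $C_\xi$ are nonempty, closed and convex, $\Pi_X$ is the Euclidean projection, $\mathcal N_{C_\xi}$ is the normal cone, and $x_0\in\mathbb R^n$. We take $\gamma>0$ and rescale time so that $\gamma=1$. Two assumptions are in force throughout.

**A.1** Problem (1.2) has a unique solution $\widehat y(t,x,\xi)$, measurable in $\xi$. For some constant $\kappa$ and a.e. $\xi$, the map $\widehat\Phi(t,x,\xi):=\Phi(t,\xi,x,\widehat y(t,x,\xi))$ satisfies $\|\widehat\Phi(0,0,\xi)\|\le\kappa$ and
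$$\|\widehat\Phi(t,x,\xi)-\widehat\Phi(t',x',\xi)\|\le\kappa\big(\|x-x'\|+(1+\|x\|)|t-t'|\big).$$

**A.2** For each $t$, the map $G(t,\cdot):=\mathbb E[\widehat\Phi(t,\cdot,\xi)]$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^n$, where $0<\mu\le L$.

Assumption **A.1** follows from Assumption 3.1 and condition A.3 of [5]. The data are *periodic* if $\widehat\Phi$ is periodic in $t$, and *time invariant* if it does not depend on $t$.

Given an iid sample $\xi^1,\dots,\xi^N$, the SAA replaces $G$ by $G^N:=N^{-1}\sum_i\widehat\Phi(\cdot,\cdot,\xi^i)$, which need not be monotone. Let $x^*$ and $x^N$ be the solutions of the DSVI and of its SAA, and put
$$\Delta_N:=\sup_{t\ge0}\|x^N(t)-x^*(t)\|.$$

Chen and Shen prove that $x^N\to x^*$ on each interval $[0,T]$, with an error bound that grows exponentially in $T$. The later approximation results [3, 4] extend the model and, to our knowledge, also concern bounded intervals. On the other hand, a time-invariant DSVI satisfying **A.2** has a globally attracting equilibrium, and sampling perturbs the equilibrium problem only by $O_P(N^{-1/2})$. With the Monte Carlo rate available on every bounded interval and at $t=\infty$, one expects $\Delta_N=O_P(N^{-1/2})$. We show that this is false in general.

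The answer is governed by the numbers
$$\lambda_M:=\frac{\sqrt{1-2\mu+L^2}-1-\mu}{2},\qquad
\lambda_\nabla:=\begin{cases}\dfrac{(L-\mu)^2}{8(L+\mu-2)}-1,&L+3\mu>4,\\[2mm]-\mu,&\text{otherwise.}\end{cases}\tag{1.3}$$
We set $\lambda:=\lambda_M$ in general, and $\lambda:=\lambda_\nabla$ in the *gradient case*, where each $G(t,\cdot)$ is required to be a gradient. The sign of $\lambda_M$ is that of $L^2-\mu^2-4\mu$. The sign of $\lambda_\nabla$ is that of $\sqrt L-\sqrt\mu-2$, because
$$(L-\mu)^2-8(L+\mu-2)=\big[(\sqrt L-\sqrt\mu)^2-4\big]\big[(\sqrt L+\sqrt\mu)^2-4\big]$$
and $(\sqrt L+\sqrt\mu)^2\ge L+3\mu$. Let $\mu_*:=\min(\mu,1/2)$ and, when $\lambda>0$,
$$\beta:=\frac{\mu_*}{2(\mu_*+\lambda)}.$$

The paper makes two contributions.

(i) We prove that $\Delta_N=O_P(N^{-1/2})$ for periodic data if $\lambda<0$, and that $\Delta_N=O_P(N^{-\beta})$ for time-invariant data if $\lambda>0$. Both statements come with exponential tail bounds.

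(ii) For every $(\mu,L)$ with $\lambda>0$, we construct periodic problems with $\Delta_N\not\to0$, and time-invariant problems that converge polynomially more slowly than $N^{-1/2}$. The latter show that $\beta$ is optimal when $\mu\le1/2$.

For example, if $\mu=1/2$ and $L>3/2$, the optimal exponent for monotone maps is $1/(2L-1)$.

Stability of equilibria of projection dynamics is well studied [2, 14], and our Lyapunov function is a modification of Fukushima's regularized gap function [8]. Contractivity for small steps is used in [6] to track time-varying solutions. Lemma 2.1 is an estimate of the kind found in [9, 12], and we claim no novelty for it. Balancing exponential separation against exponential attraction is a classical device in the theory of attractors [1]. It is also known that stability criteria for feedback systems need not carry over to differences of solutions [10], and that switching between stable systems can cause instability [11]. What is new is that the worst separation rate and the slowest attraction rate can be approached together, within one time-invariant strongly monotone problem, and that sampling error excites the unstable direction.

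Section 2 contains the deterministic estimates. Section 3 applies them to the SAA, and Section 4 proves sharpness. The letters $C$ and $c$ denote positive constants that may change from line to line.

## 2. Separation and Attraction of Solutions

Write the DSVI as $\dot x=F(t,x):=\Pi_X(x-G(t,x))-x$. An absolutely continuous curve $\widetilde x$ is a *$\delta$-solution* if $\|\dot{\widetilde x}-F(t,\widetilde x)\|\le\delta$ almost everywhere.

**Lemma 2.1.** *For all $t,x,x'$,*
$$(x-x')^\top\big(F(t,x)-F(t,x')\big)\le\lambda\|x-x'\|^2.$$
*Hence, if a solution $x$ and a $\delta$-solution $\widetilde x$ agree at time $t_0$, then*
$$\|\widetilde x(t_0+s)-x(t_0+s)\|\le\delta E(s),\qquad E(s):=\int_0^se^{\lambda t}dt,\quad s\ge0.\tag{2.1}$$

*Proof.* Let $z=x-x'$ and $d=z-G(t,x)+G(t,x')$, and let $w$ be the difference of the two projections. Firm nonexpansiveness of $\Pi_X$ gives $\|w-d/2\|\le\|d\|/2$. Therefore
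$$z^\top w\le\tfrac12\big(z^\top d+\|z\|\|d\|\big).$$
By **A.2**, $z^\top d\le(1-\mu)\|z\|^2$ and $\|d\|^2\le(1-2\mu+L^2)\|z\|^2$. This proves the claim for $\lambda_M$.

In the gradient case put $p=(L+\mu)/2-1$ and $q=(L-\mu)/2$. The map $G(t,\cdot)-(1+p)I$ is $q$-Lipschitz, since its Jacobian is a.e. symmetric with spectrum in $[-q,q]$. Thus $\|d+pz\|\le q\|z\|$. Scale so that $\|z\|=1$, choose a unit vector $k$ with $k^\top d=\|d\|$, and write $\|z+k\|=2s$. Then $s\in[0,1]$, $(z+k)^\top z=2s^2$, and
$$\tfrac12(z+k)^\top d\le qs-ps^2.$$
The maximum of the right side over $[0,1]$ is $1+\lambda_\nabla$. Grönwall's inequality gives (2.1). ∎

**Lemma 2.2.** *Let the data be time invariant, and let $x^e$ be the unique solution of $0\in G(x)+\mathcal N_X(x)$. With $C_0:=1+2\sqrt{1+L^2}$, every solution of the DSVI satisfies*
$$\|x(t)-x^e\|\le C_0e^{-\mu_*t}\|x(0)-x^e\|,\qquad t\ge0.$$

*Proof.* The point $x^e$ exists and is unique by [7, Theorem 2.3.3]. Translate it to the origin. Along a solution, set
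$$v=x-G(x),\qquad u=\Pi_X(v),\qquad B=G(x)-G(0)-\mu x.$$
The function $\phi(v)=\max_{w\in X}(v^\top w-\frac12\|w\|^2)$ is $C^1$ with gradient $\Pi_X$. Define
$$H:=\phi(v)+B^\top x=\tfrac12\|u\|^2+(v-u)^\top u+B^\top x.$$
Since $0\in X$, we have $(v-u)^\top u\ge0$. Since $0$ solves the variational inequality, $G(0)^\top u\ge0$. Since $B$ is a monotone Lipschitz function of $x$, we have $B^\top x\ge0$, and $\dot B^\top\dot x\ge0$ for a.e. $t$.

Using $\dot x=u-x$ and $v=(1-\mu)x-B-G(0)$, we obtain
$$\begin{aligned}\dot H&=u^\top\big((1-\mu)\dot x-\dot B\big)+\dot B^\top x+B^\top\dot x\\
&=-\dot B^\top\dot x-G(0)^\top u-\mu\|u\|^2-(v-u)^\top u-B^\top x\ \le\ -2\mu_*H.\end{aligned}$$
Moreover, $G(0)^\top u\ge0$ gives $\phi(v)\le\frac12\|v+G(0)\|^2$. Hence
$$H\le\tfrac12\|x\|^2+\tfrac12\|G(x)-G(0)\|^2\le\tfrac12(1+L^2)\|x\|^2.$$
It follows that $\|u(t)\|\le\sqrt{1+L^2}\,e^{-\mu_*t}\|x(0)\|$. Insert this into $x(t)=e^{-t}x(0)+\int_0^te^{s-t}u(s)\,ds$ and use $\mu_*\le1/2$. ∎

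We distinguish four cases, each with its own tolerance function $r$.

| Case | Data | Condition | $r(\epsilon)$ |
|---|---|---|---|
| (a) | periodic or time invariant | $\lambda<0$ | $\epsilon$ |
| (b) | time invariant | $\lambda=0$ | $\epsilon/\log(1/\epsilon)$ |
| (c) | time invariant | $\lambda>0$ | $\epsilon^{1+\lambda/\mu_*}$ |
| (d) | time invariant | $\Pi_X$ is $C^1$ near $x^e-G(x^e)$ | $\epsilon$ |

For polyhedral $X$, case (d) holds under strict complementarity, that is, when $-G(x^e)$ lies in the relative interior of $\mathcal N_X(x^e)$.

**Proposition 2.1.** *In each of the cases (a)–(d), $x^*$ is bounded, and there is $c\in(0,1)$ with the following property. For all $T>0$, $\epsilon\in(0,c]$ and $\delta\le c\,r(\epsilon)$, every $\delta$-solution $\widetilde x$ on $[0,T]$ with $\widetilde x(0)=x_0$ satisfies $\|\widetilde x-x^*\|\le\epsilon$ on $[0,T]$.*

*Proof.* In case (a), $E\le1/|\lambda|$, so the estimate follows from (2.1). Boundedness follows by applying (2.1) to the constant curve $x_0$ with $\delta=\max_t\|F(t,x_0)\|$. In the other cases, boundedness follows from Lemma 2.2.

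*Cases (b) and (c).* Take $\tau$ with $C_0e^{-\mu_*\tau}\le1/2$, and let $d_j=\|\widetilde x(j\tau)-x^e\|$. Compare $\widetilde x$ with the exact solution restarted from $\widetilde x(j\tau)$. The two lemmas give
$$d_{j+1}\le C_0e^{-\mu_*\tau}d_j+\delta E(\tau).$$
Thus $d_j\le C_0e^{-\mu_*\tau}d_0+2\delta E(\tau)$ for $j\ge1$. For such $j$ and $t\in[j\tau,(j+1)\tau]\cap[0,T]$,
$$\|\widetilde x(t)-x^*(t)\|\le C_0d_j+\delta E(\tau)+C_0e^{-\mu_*\tau}d_0.$$
Together with (2.1) on $[0,\tau]$, this yields
$$\sup_{[0,T]}\|\widetilde x-x^*\|\le C\big(e^{-\mu_*\tau}+\delta E(\tau)\big),$$
with $C$ independent of $T$, $\tau$ and $\delta$. For small $\epsilon$, choose $\tau$ by $Ce^{-\mu_*\tau}=\epsilon/2$. Then $E(\tau)=O(\log(1/\epsilon))$ in case (b), and $E(\tau)=O(\epsilon^{-\lambda/\mu_*})$ in case (c).

*Case (d).* The Jacobian $P$ of $\Pi_X$ at $x^e-G(x^e)$ is symmetric with spectrum in $[0,1]$. Let $Q$ be the orthogonal projector onto $\ker P$, and let $S=P^\dagger+(L^2/\mu)Q$, where $P^\dagger$ is the pseudoinverse. Then $S$ is positive definite and $SP=I-Q$. For $z=x-x'$,
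$$z^\top S\big[(I-P)z+P(G(x)-G(x'))\big]\ge\frac{L^2}{\mu}\|Qz\|^2+\mu\|z\|^2-L\|Qz\|\|z\|\ge\frac{3\mu}4\|z\|^2.$$
As $x,x'\to x^e$, the bracket equals $-(F(x)-F(x'))+o(\|z\|)$. So on some ball $U$ centered at $x^e$,
$$z^\top S\big(F(x)-F(x')\big)\le-\tfrac\mu2\|z\|^2.$$
After a fixed time $T_0$, the curve $x^*$ stays in the concentric ball of half the radius. Up to time $T_0$, the error $z=\widetilde x-x^*$ is $O(\delta)$ by (2.1). Afterwards, while $\widetilde x\in U$, the quantity $z^\top Sz$ decreases whenever $\|z\|>2\|S\|\delta/\mu$. Hence the error remains $O(\delta)$, and for small $\delta$ the curve $\widetilde x$ cannot leave $U$. ∎

## 3. Sample Average Approximation on the Infinite Horizon

We use the following consequence of Dudley's inequality [13, Theorem 8.1.6]. Let $(Z_\pi)$ be a real process with continuous paths, indexed by a compact subset of a Euclidean space. Suppose that, for all $s>0$,
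$$\mathbb P\{|Z_\pi-Z_{\pi'}|>s\}\le2\exp\big(-c_1s^2/\|\pi-\pi'\|^2\big).$$
Then $\mathbb P\{\sup|Z_\pi-Z_{\pi'}|>s\}\le Ce^{-cs^2}$, where $C$ and $c$ depend only on $c_1$ and the index set.

**Theorem 3.1.** *Assume **A.1**, **A.2** and one of the cases (a)–(d). There are $C,c>0$ such that, for all $N$ and all $\epsilon\in(0,c]$,*
$$\mathbb P\{\Delta_N>\epsilon\}\le C\exp\big(-cN\,r(\epsilon)^2\big).\tag{3.1}$$
*In particular, $\Delta_N\to0$ w.p. 1, and*
$$\Delta_N=\begin{cases}O_P(N^{-1/2})&\text{in cases (a) and (d)},\\ O_P(N^{-1/2}\log N)&\text{in case (b)},\\ O_P(N^{-\beta})&\text{in case (c)}.\end{cases}$$

*Proof.* Let $D$ be a closed ball containing all points within distance $1$ of the trajectory $x^*$. Set
$$\delta_N=\sup_{t\ge0,\ x\in D}\|G^N(t,x)-G(t,x)\|.$$
By periodicity or time invariance, $t$ may be restricted to a compact interval. By **A.1** and Hoeffding's inequality, each coordinate of $\sqrt N(G^N-G)$ has increments of the kind described above, and has a sub-Gaussian tail at a fixed point, uniformly in $N$. Therefore
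$$\mathbb P\{\delta_N>s\}\le Ce^{-cNs^2},\qquad s>0.$$

As long as $\|x^N-x^*\|\le1$, the curve $x^N$ is a $\delta_N$-solution. If $\delta_N\le c\,r(\epsilon)$, Proposition 2.1 bounds this distance by $\epsilon<1$. By continuity it never reaches $1$, and (3.1) follows. The remaining statements follow from (3.1) and the Borel–Cantelli lemma. ∎

**Remark 3.1.** Bound (3.1) also holds for the time-stepping scheme of [5], provided the step satisfies $h\le c\,r(\epsilon)$. That scheme is $x_j=x_{j-1}+hF^N(jh,x_j)$, where $F^N$ is the SAA vector field. It is uniquely solvable when $(2+\kappa)h\le1/2$. While its linear interpolant $\widetilde x$ lies in $D$,
$$\|\dot{\widetilde x}-F^N(t,\widetilde x)\|\le(2+\kappa)h\|\dot{\widetilde x}\|+Ch.$$
Since $F^N$ is bounded on $D$ by a deterministic constant, so is $\dot{\widetilde x}$. Hence $\widetilde x$ is a $(\delta_N+Ch)$-solution, and the same proof applies.

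## 4. Sharpness of the Threshold and of the Rate

All our examples have the same second stage. Given a map $G$ and a vector $g$, let $\xi$ be uniform on $[-1,1]$ and take
$$0\le y\perp y-1-\xi\ge0,\qquad\Phi(t,\xi,x,y)=G(t,x)-(y-1)g.\tag{4.1}$$
Then $\widehat\Phi=G-\xi g$ and $G^N=G-\bar\xi_Ng$, where $\bar\xi_N$ is the sample mean. With probability one, $\bar\xi_N\ne0$ for all $N$ and $\bar\xi_N\to0$. By the central limit theorem,
$$N^{\beta'}|\bar\xi_N|^{s}\to\infty\ \text{ in probability whenever }0<s<2\beta'.\tag{4.2}$$
In these examples every scenario map, and every $G^N$, is itself $\mu$-strongly monotone and $L$-Lipschitz.

### 4.1. Linear Maps on Polyhedra

**Theorem 4.1.** *Let $L^2>\mu^2+4\mu$. There are DSVIs of the form (4.1), satisfying **A.1** and **A.2** with $X$ a polyhedral cone, that have the following properties.*

*(i) In one of them, $n=3$, $G(t,x)=Ax-b(t)$ with $b$ periodic, $x_0\in X$, and $\liminf_N\Delta_N>0$ w.p. 1.*

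*(ii) For each $\beta'>\mu/(2(\mu+\lambda_M))$ there is one with $n=6$ and $G$ linear and time invariant, such that $N^{\beta'}\Delta_N\to\infty$ in probability. If $\mu<1$, one can take $x_0\in X$.*

Equality in Lemma 2.1 requires a particular angle between the active face and the difference of two solutions. We maintain this angle approximately by making the active face rotate. The next lemma, a standard invariant cone argument, absorbs the resulting errors.

**Lemma 4.1.** *Let the real matrix $\mathcal M$ have a simple eigenvalue $\lambda_0>0$ with left eigenvector $\ell$, and let all its other eigenvalues have nonpositive real part. Fix $\tau>0$, $\lambda'\in(0,\lambda_0)$ and $\bar\zeta$ with $\ell\bar\zeta\ne0$. There are $\eta,c>0$ with the following property. Suppose $\zeta$ is absolutely continuous on $[0,j\tau]$, $\zeta(0)=\delta\bar\zeta$, and*
$$\|\dot\zeta-\mathcal M\zeta\|\le\omega(t)\|\zeta\|,\qquad\int_{i\tau}^{(i+1)\tau}\omega\le\eta\quad(0\le i<j).$$
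*Then $\|\zeta(j\tau)\|\ge c|\delta|e^{\lambda'j\tau}$.*

*Proof.* Write $\zeta_i=\zeta(i\tau)$. For $\eta\le1$, Grönwall's inequality and variation of constants give $\|\zeta_{i+1}-e^{\tau\mathcal M}\zeta_i\|\le C\eta\|\zeta_i\|$.

Let $\zeta''$ denote the spectral projection of $\zeta$ onto $\ker\ell$. Choose a norm $|\cdot|$ on $\ker\ell$ in which $e^{\tau\mathcal M}$ has norm at most $e^{\tau\lambda'/2}$, and choose $\Lambda\ge1$ with $|\bar\zeta''|\le\Lambda|\ell\bar\zeta|$. If $|\zeta_i''|\le\Lambda|\ell\zeta_i|$, then
$$|\ell\zeta_{i+1}|\ge(e^{\tau\lambda_0}-C\eta)|\ell\zeta_i|,\qquad|\zeta_{i+1}''|\le(\Lambda e^{\tau\lambda'/2}+C\eta)|\ell\zeta_i|.$$
For small $\eta$ these imply $|\ell\zeta_{i+1}|\ge e^{\tau\lambda'}|\ell\zeta_i|$ and $|\zeta''_{i+1}|\le\Lambda|\ell\zeta_{i+1}|$. Induction completes the proof. ∎

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Let $a=\alpha-\mathrm i\sigma$ with $\alpha,\sigma>0$, and suppose
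$$\lambda_a:=\tfrac12\big(|1-a|-1-\alpha\big)>0.$$
Define the commuting real-linear maps
$$A(h,z)=(|a|h,\ az),\qquad J(h,z)=(0,\ \mathrm i\sigma z/2),\qquad R_t=e^{tJ}.$$
The rotations $R_t$ have period $\tau=4\pi/\sigma$.

**Lemma 4.2.** *Let $\nu\in[0,\alpha]$, $\nu\ne1$, and $\lambda'\in(0,\lambda_a)$. There are a polyhedral cone $K\subset\mathbb R^3$, vectors $b,g,w^{\rm in}$ and a constant $c>0$ such that the solutions $w_\delta$ of*
$$\dot w=\Pi_K\big(w-Aw+e^{-\nu t}R_tb+\delta g\big)-w,\qquad w(0)=w^{\rm in},\tag{4.3}$$
*satisfy*
$$\sup_{t\ge0}\|w_\delta(t)-w_0(t)\|\ge c|\delta|^{\nu/(\nu+\lambda')}\qquad\text{for }0<|\delta|\le c.$$
*If $\nu<1$, then $w^{\rm in}\in K$.*

*Proof.* *Step 1: the linear model.* Put
$$P_0(h,z)=(h,\ \mathrm i\,\mathrm{Im}\,z),\qquad M=P_0(I-A)-I-J,\qquad\mathcal M=\begin{pmatrix}M&P_0\\0&-J\end{pmatrix}.$$
Write $1-a=\rho e^{2\mathrm i\psi}$. For $z=\mathrm ie^{-\mathrm i\psi}$,
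$$\mathrm i\,\mathrm{Im}\big((1-a)z\big)=\mathrm i\rho\cos\psi=(1+\lambda_a+\mathrm i\sigma/2)z.$$
So $\lambda_a$ is an eigenvalue of $M$. The block of $M$ acting on $\mathbb C$ has trace $-1-\alpha$. Hence the eigenvalues of $M$ are
$$\lambda_a,\qquad-1-\alpha-\lambda_a,\qquad-|a|.\tag{4.4}$$
Thus $\mathcal M$ meets the spectral condition of Lemma 4.1.

Its left eigenvector $(\ell_1,\ell_2)$ for $\lambda_a$ has $\ell_2\ne0$. Indeed, if $\ell_2=0$, then $\ell_1P_0=0$, and $\lambda_a$ would be an eigenvalue of $-I-J$. Choose a unit vector $g$ with $\ell_2g\ne0$, and let $\eta$ be given by Lemma 4.1 for $\bar\zeta=(0,g)$.

*Step 2: a circular cone.* For small $\varepsilon>0$ set
$$K_\infty=\{(h,z):|z|\le\varepsilon h\},\quad\bar u=(1/\varepsilon,1),\quad\bar n=\frac{(-\varepsilon,1)}{\sqrt{1+\varepsilon^2}},\quad\bar v=\bar u+\varepsilon\bar n.$$
Then $\Pi_{K_\infty}(\bar v)=\bar u$, and the projection is smooth near $\bar v$. Its Jacobian $P_\varepsilon$ at $\bar v$ fixes $\bar u$, annihilates $\bar n$, and multiplies $(0,\mathrm i)$ by $(1+\varepsilon/\sqrt{1+\varepsilon^2})^{-1}$. So $P_\varepsilon\to P_0$ as $\varepsilon\to0$.

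Define $\bar w=((1-\nu)I+J)^{-1}\bar u$ and $b=\bar v-(I-A)\bar w$. For any closed convex cone $K$, the substitution $w=e^{-\nu t}R_t\widehat w$ turns the differential equation in (4.3), with $\delta=0$, into
$$\dot{\widehat w}=R_{-t}\Pi_K\big(R_t[(I-A)\widehat w+b]\big)-\big((1-\nu)I+J\big)\widehat w.\tag{4.5}$$
For $K=K_\infty$ this equation is autonomous, and $\bar w$ is an equilibrium. As $\varepsilon\to0$, the Jacobian at $\bar w$ tends to $M+\nu I$, whose eigenvalues are real and nonzero by (4.4). Put $C_1=2+|a|$, and fix $\varepsilon$ so small that $\bar w$ is hyperbolic and $8C_1\varepsilon\tau\le\eta$.

*Step 3: a polyhedral cone.* Let $K_k$ be generated by the vectors $R_{j\tau/k}\bar u$, $j=1,\dots,k$. As $k\to\infty$, $\Pi_{K_k}\to\Pi_{K_\infty}$ uniformly on bounded sets. The time-$\tau$ maps of (4.5) converge in the same sense. The limit map has the hyperbolic fixed point $\bar w$, which has nonzero Brouwer index. So for large $k$, equation (4.5) with $K=K_k$ has a $\tau$-periodic solution $\widehat w_k$, with $\widehat w_k\to\bar w$ uniformly. By (4.5), also $\dot{\widehat w}_k\to0$ uniformly.

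Let $v_k=R_t[(I-A)\widehat w_k+b]$ and $u_k=\Pi_{K_k}(v_k)$. Uniformly in $t$,
$$v_k-R_t\bar v\to0,\qquad u_k-R_t\bar u\to0,\qquad\|\dot v_k\|\to\|J\bar v\|\le\tfrac\sigma2(1+\varepsilon).$$
For large $k$ we therefore have $v_k\notin K_k$ and $u_k\neq0$. Thus $u_k(t)$ lies either on an edge or in the relative interior of a facet.

Let $Z\subset[0,\tau]$ be the closed set of times at which $u_k$ lies on an edge. The argument of the complex component of $u_k$ is Lipschitz and increases by $2\pi$ over a period. For large $k$ its derivative is at most $\frac\sigma2(1+2\varepsilon)$. It takes finitely many values on $Z$, so its derivative vanishes a.e. there. Consequently
$$2\pi\le\tfrac\sigma2(1+2\varepsilon)(\tau-|Z|),\qquad\text{and so}\qquad|Z|\le2\varepsilon\tau.$$

For $t\notin Z$, the map $\Pi_{K_k}$ agrees near $v_k(t)$ with the orthogonal projector $P(t)$ onto the plane of the facet. The unit normal $(v_k-u_k)/\|v_k-u_k\|$ of this plane tends to $R_t\bar n$. Hence, for large $k$,
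$$\|R_{-t}P(t)R_t-P_0\|\le2\varepsilon.$$
Fix such a $k$, and set $K=K_k$ and $w^{\rm in}=\widehat w_k(0)$. Choose a compact set $\mathcal T\subset[0,\tau]\setminus Z$ of measure at least $(1-3\varepsilon)\tau$. By compactness, there is $r_0>0$ such that $\Pi_K=P(t)$ on the closed ball of radius $r_0$ about $v_k(t)$, for every $t\in\mathcal T$.

The solution $w_0=e^{-\nu t}R_t\widehat w_k$ is defined for all real $t$. If $\nu<1$, then $e^tw_0(t)\to0$ as $t\to-\infty$, and so
$$w^{\rm in}=\int_{-\infty}^0e^{(1-\nu)t}u_k(t)\,dt\in K.$$

*Step 4: growth of the error.* Let $\zeta=\big(R_{-t}(w_\delta-w_0),\ \delta R_{-t}g\big)$. The argument of $\Pi_K$ along $w_0$ is $e^{-\nu t}v_k(t)$, and the argument along $w_\delta$ differs from it by at most $C_1\|\zeta\|$. Suppose that
$$C_1\|\zeta(t)\|\le r_0e^{-\nu t}.\tag{4.6}$$
Since $\Pi_K$ is positively homogeneous and nonexpansive, we then have $\|\dot\zeta-\mathcal M\zeta\|\le\omega(t)\|\zeta\|$, where $\omega=2\varepsilon C_1$ on $\mathcal T+\tau\mathbb Z$ and $\omega=2C_1$ elsewhere. The integral of $\omega$ over a period is at most $8C_1\varepsilon\tau\le\eta$.

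For small $\delta\ne0$, inequality (4.6) is strict at $t=0$. By Lemma 4.1 it cannot hold forever. Let $t_\delta$ be the first time of equality, and let $j=\lfloor t_\delta/\tau\rfloor$. Then
$$c|\delta|e^{\lambda'j\tau}\le\|\zeta(j\tau)\|\le r_0e^{-\nu j\tau}/C_1.$$
This gives $e^{-t_\delta}\ge c|\delta|^{1/(\nu+\lambda')}$. Therefore
$$\|w_\delta(t_\delta)-w_0(t_\delta)\|\ge r_0e^{-\nu t_\delta}/C_1-|\delta|\ge c|\delta|^{\nu/(\nu+\lambda')}$$
for small $|\delta|$, because the exponent is less than $1$. ∎

*Proof of Theorem 4.1.* (i) Take $a=\mu-\mathrm i\sqrt{L^2-\mu^2}$, so that $\lambda_a=\lambda_M$. Apply Lemma 4.2 with $\nu=0$, and set $X=K$, $x_0=w^{\rm in}$ and $G(t,w)=Aw-R_tb$. The SAA is (4.3) with $\delta=\bar\xi_N$. Hence $\liminf_N\Delta_N\ge c$ w.p. 1.

(ii) Choose $a$ near the value used in (i), with $\alpha>\mu$, $|a|<L$ and $\alpha\ne1$. If $\mu<1$, require also $\alpha<1$. By continuity we can do this, and choose $\lambda'\in(0,\lambda_a)$, so that
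$$\frac{\alpha}{\alpha+\lambda'}<2\beta'.$$
Apply Lemma 4.2 with $\nu=\alpha$. Let $\eta_0=\min(\alpha-\mu,\ L-|a|)$, and for $x=(\theta,w)\in\mathbb R^3\times\mathbb R^3$ define
$$X=\mathbb R^3\times K,\qquad G(\theta,w)=\big((\alpha I-J)\theta,\ Aw-\eta_0\theta\big),\qquad x_0=(b/\eta_0,\ w^{\rm in}).$$
The block diagonal part of $G$ is $\alpha$-strongly monotone and has norm $|a|$, so **A.2** holds.

Use the noise direction $(0,g)$ in (4.1). Both the DSVI and its SAA have $\eta_0\theta(t)=e^{-\alpha t}R_tb$. Their $w$-components solve (4.3) with $\delta=0$ and $\delta=\bar\xi_N$, respectively. Thus $\Delta_N\ge c|\bar\xi_N|^{\alpha/(\alpha+\lambda')}$ whenever $|\bar\xi_N|\le c$, and (4.2) finishes the proof. ∎

**Remark 4.1.** In example (ii), the error on every fixed interval is $O(|\bar\xi_N|)$. Both $x^*$ and $x^N$ converge exponentially by Lemma 2.2, and their limits differ by at most $|\bar\xi_N|/\mu$. The slow rate is therefore invisible both on a fixed horizon and at equilibrium.

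### 4.2. Gradient Maps

The rotation in the matrix $A$ is unavailable when $G$ is a gradient. We replace it by rapid alternation between two symmetric matrices.

**Theorem 4.2.** *Let $\sqrt L-\sqrt\mu>2$. There are DSVIs of the form (4.1), satisfying **A.1** and **A.2** with each $G(t,\cdot)$ a gradient, $X$ a polyhedral cone and $x_0\in X$, that have the following properties.*

*(i) In one of them, $n=2$, the data are periodic, $x^*\equiv0$, and $\Delta_N=\infty$ w.p. 1 for every $N$.*

*(ii) For each $\beta'>\mu/(2(\mu+\lambda_\nabla))$ there is one with $n=3$ and time-invariant data, such that $N^{\beta'}\Delta_N\to\infty$ in probability.*

Choose $\mu<\alpha<\bar L<L$ with $\sqrt{\bar L}-\sqrt\alpha>2$, and put
$$p=\frac{\bar L+\alpha}2-1,\qquad q=\frac{\bar L-\alpha}2,\qquad\lambda_0=\frac{q^2}{4p}-1.$$
Then $0<q<2p$ and $\lambda_0>0$. Also $\lambda_0\to\lambda_\nabla$ as $(\alpha,\bar L)\to(\mu,L)$. Define $\psi\in(0,\pi/2)$ by $\cos\psi=q/(2p)$, and let
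$$W=\{z\in\mathbb R^2:|z_2|\le z_1\tan\psi\},\qquad A(s)=(1+p)I-q\begin{pmatrix}\cos\psi&s\sin\psi\\ s\sin\psi&-\cos\psi\end{pmatrix}.$$
For $|s|\le1$, the matrix $A(s)$ is symmetric with spectrum in $[\alpha,\bar L]$.

Call a continuous function $s(t)\in[-1,1]$ *$\eta$-balanced* if, on every interval $I$ of length at most $1$ in its domain,
$$\Big|\int_Is\Big|\le\eta\qquad\text{and}\qquad\int_I(1-s^2)\le\eta.$$
Smoothing a rapid square wave gives a smooth periodic example for every $\eta>0$.

**Lemma 4.3.** *There are $C_2,c>0$, depending only on $\alpha$ and $\bar L$, with the following property. If $s$ is $\eta$-balanced on $[0,T]$ with $\eta\le1$, then the solution of*
$$\dot z=\Pi_W\big(z-A(s(t))z+(0,\delta)^\top\big)-z,\qquad z(0)=0,\tag{4.7}$$
*satisfies $z_1(t)\ge c|\delta|e^{(\lambda_0-C_2\eta)t}$ for $1\le t\le T$.*

*Proof.* Assume $\delta\neq0$. The solution stays in $W$ by [5, Lemma 2.2], so $\|z\|\le z_1/\cos\psi$. For $|s'|\le1$, the vector $k_{s'}=(\cos\psi,\ s'\sin\psi)^\top$ lies in $W$ and has norm at most $1$. Hence, for every $v$,
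$$(\Pi_Wv)_1\ge\cos\psi\,\|\Pi_Wv\|\ge\cos\psi\ k_{s'}^\top v.\tag{4.8}$$

With $s'=\operatorname{sign}\delta$, this gives $\dot z_1\ge|\delta|\sin\psi\cos\psi-Cz_1$. So for $t\ge1$ we have $z_1\ge c|\delta|$, and then $\|\dot z\|\le Cz_1$.

With $s'=s(t)$, inequality (4.8) and the identity $\cos\psi\,(q-p\cos\psi)=1+\lambda_0$ give
$$\frac{d}{dt}\log z_1\ge\lambda_0-q(1-s^2)+s\varphi,\qquad\varphi:=\sin\psi\cos\psi\,\frac{\delta-pz_2}{z_1}.$$
For $t\ge1$, both $|\varphi|$ and $|\dot\varphi|$ are at most $C$. Integration by parts yields $|\int_Is\varphi|\le C\eta$ on intervals $I\subset[1,T]$ of length at most $1$. Integrating from $1$ to $t$ proves the claim. ∎

*Proof of Theorem 4.2.* Fix a small $\eta>0$, with $(C_2+1)\eta<\lambda_0$, and a smooth periodic $(\eta/2)$-balanced function $s_0$.

(i) Take $X=W$, $x_0=0$, $G(t,z)=A(s_0(t))z$ and $g=(0,1)^\top$. Then $x^*\equiv0$, while $x^N$ is unbounded by Lemma 4.3.

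(ii) Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For a large number $l$ and $(\theta,z)\in\mathbb R\times\mathbb R^2$, set
$$m(\theta,z)=s_0\Big(-\frac{\log\theta}{\alpha}\Big)\,\chi\Big(\frac1l\log\frac{\|z\|}{\theta}\Big)\qquad(\theta>0).$$
The second factor is read as $1$ at $z=0$, and $m=0$ for $\theta\le0$. Define
$$f(\theta,z)=\tfrac\alpha2\theta^2+\tfrac12z^\top A\big(m(\theta,z)\big)z.$$

The function $m$ is smooth away from the origin, and $\|z\|\le e^{-l}\theta$ on its support. Differentiation gives
$$\|z\|\,\|\nabla m\|+\|z\|^2\|\nabla^2m\|=O(1/l)$$
uniformly, with $s_0$ held fixed. Away from the origin, $\nabla^2f$ therefore differs from $\operatorname{diag}(\alpha,A(m))$ by $O(1/l)$. The gradient $\nabla f$ is continuous at the origin. Hence $G=\nabla f$ satisfies **A.2** for large $l$.

Take $X=\mathbb R\times W$, $x_0=(1,0,0)$ and $g=(0,0,1)^\top$. Then $x^*(t)=(e^{-\alpha t},0,0)$. Let $(\theta,z)$ be the solution for the map $G-\delta g$, and fix a small $\varepsilon<e^{-2l}$. While $\|z\|\le\varepsilon\theta$, the component $z$ solves (4.7) with $s(t)=s_0(-\alpha^{-1}\log\theta(t))$, and
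$$\frac d{dt}\log\theta=-\alpha+O(\varepsilon^2).$$
On each interval of length at most $1$, the signal $s$ is thus within $O(\varepsilon^2)$ of a translate of $s_0$. For small $\varepsilon$, it follows that $s$ is $\eta$-balanced and $|\log\theta(t)+\alpha t|\le\eta t$.

Let $t_\delta$ be the first time at which $\|z\|=\varepsilon\theta$. For small $\delta\ne0$, continuous dependence gives $t_\delta>1$. Lemma 4.3 shows that $t_\delta$ is finite and
$$c|\delta|e^{(\lambda_0-C_2\eta)t_\delta}\le\varepsilon e^{-(\alpha-\eta)t_\delta}.$$
Therefore
$$\|z(t_\delta)\|\ge\varepsilon e^{-(\alpha+\eta)t_\delta}\ge c\,|\delta|^{(\alpha+\eta)/(\alpha+\lambda_0-(C_2+1)\eta)}.$$
Choose first $(\alpha,\bar L)$ close to $(\mu,L)$, and then $\eta$ small. The exponent is then less than $2\beta'$. Setting $\delta=\bar\xi_N$ and applying (4.2) completes the proof. ∎

## 5. Conclusion

Under **A.1** and **A.2**, the infinite-horizon behavior of the SAA changes at $L^2=\mu^2+4\mu$, and at $\sqrt L-\sqrt\mu=2$ for gradient maps. Below the threshold, periodic and time-invariant problems retain the Monte Carlo rate. Above it, periodic problems can lose uniform convergence. Time-invariant problems then converge at the rate $N^{-\beta}$, and this exponent is optimal for $\mu\le1/2$. The Monte Carlo rate returns if the projection is continuously differentiable near $x^e-G(x^e)$.

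Two points remain unsettled. For $\mu>1/2$ and $\lambda>0$, we have only located the best exponent between $1/(2+4\lambda)$ and $\mu/(2(\mu+\lambda))$. At $\lambda=0$, we do not know whether the logarithm in Theorem 3.1 is needed, or whether uniform convergence holds for all periodic data.
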